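# Label Efficient Learning in Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study repeated play of an unknown game by a learner who sees the mixed strategies of its opponents, but may look at its own payoffs in only $Q$ of the $T$ rounds. We show that the minimax regret is, up to logarithmic factors,
$$\sqrt V+\min\{V,Q\}\,T/Q^{3/2},$$
where $V$ is the 2-variation of the opponents' play in Hellinger distance. Our method attains this rate in polynomial time and without knowing $V$. Against erratic opponents it recovers the classical label efficient rate $T/\sqrt Q$.

The method's own play has polylogarithmic variation, whatever the opponents do. Hence, if all $n$ players of a general-sum game adopt it, each has regret $\tilde O(\sqrt n)$ over all $T$ rounds while observing payoffs in only $n^{1/3}T^{2/3}$ of them. Earlier guarantees of this size require a nearly linear number of observations. The exponent $2/3$ cannot be lowered, even for two players.

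## 1 Introduction

Learners who play against one another can have far less regret than learners who face an adversary. This was first shown for zero-sum games [8], and later for general-sum games [20, 9, 10, 19]. With $n$ players and $m$ actions, regret $O(\sqrt n\log m\log T)$ is now known [11], as are bounds that do not depend on the horizon [16, 1]. All of these dynamics give every player a fresh payoff vector in every round. Payoffs are often expensive to measure, so we ask how many measurements are really needed.

Against an adversary, the answer comes from label efficient prediction [13, 5]: with $Q$ observations, the optimal regret is of order $T\sqrt{\log m/Q}$. Refinements for losses that stay near their mean appear in [17]. In self-play, one can hold each strategy for $T/Q$ rounds and run a fast dynamic on the resulting $Q$ blocks. This gives regret $\tilde O(\sqrt n\,T/Q)$, and we know of no better earlier bound for general games. It leaves open whether polylogarithmic regret is compatible with $T^{1-c}$ observations for some $c>0$. We show that it is, and we find the best $c$.

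We obtain this from a result about one learner facing arbitrary opponents, whom we call Nature. A matrix $A\in[0,1]^{m\times N}$ is fixed and unknown to the learner. In round $t=1,\ldots,T$, the learner picks $x_t\in\Delta_m$ and Nature picks $y_t\in\Delta_N$. The learner sees $y_t$ and then decides whether to *observe* the payoff vector $u_t=Ay_t$. It may do so at most $Q$ times. Nature may use $A$ and the entire past, including the times of earlier observations. Regret counts all rounds, observed or not:
$$\mathbf{Reg}_T=\max_{a\in[m]}\sum_{t=1}^T\big(u_t[a]-\langle x_t,u_t\rangle\big).$$

For a sequence in a Euclidean space, define the *variation*
$$\mathcal V(v_{1:\tau})=\max_{1\le t_0<\cdots<t_k\le\tau}\ \sum_{j=1}^k\|v_{t_j}-v_{t_{j-1}}\|^2,$$
where the maximum is also over $k$. We apply it to the coordinatewise square roots
$$z_t=\sqrt{x_t},\qquad w_t=\sqrt{y_t}.$$
With $V=1+\mathcal V(w_{1:T})$, our main result is a method that guarantees
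$$\mathbf{Reg}_T=\tilde O\Big(\sqrt V+\frac{\min\{V,Q\}\,T}{Q^{3/2}}\Big)\qquad\text{and}\qquad \mathcal V(z_{1:T})=\tilde O(1). \tag{1}$$
There is no dependence on $N$. We prove a matching lower bound for all values of $V$, $Q$ and $T$.

**Where the Exponent Comes From.** The following calculation is only a guide to the proofs. Nature's path can be cut into about $Q$ pieces of radius $\rho=\sqrt{V/Q}$. On each piece, one observation predicts the payoffs to within $\rho$. One can do better by learning how payoffs respond to Nature's movement. In square-root coordinates this response is a matrix of bounded Frobenius norm, and it drifts only as fast as the two sides move. If the learner also has small variation, online regression tracks the matrix with total squared relative error $\tilde O(V)$. The relative error per observation is then about $\rho$, and the prediction error falls to $\rho^2=V/Q$. Multiplying by the classical rate $T/\sqrt Q$ gives the second term in (1).

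**Example 1.** In an $n$-player game, the columns of $A$ are the action profiles of the other players, and $y_t$ is the product of their mixed strategies. If the others use our method, the second half of (1) gives $V=\tilde O(n)$.

In model selection under covariate shift, $A[a,b]$ is the accuracy of model $a$ on input $b$, and $y_t$ is the current input distribution. Seeing $y_t$ requires no labels. An observation is an evaluation of the models on labeled data. If $y_t$ moves along a path of bounded Hellinger length, then $T^{2/3}$ exact evaluations suffice for polylogarithmic regret.

**Earlier Techniques.** The closest work is that of Karmarkar, O'Carroll and Sidford [14], who find an $\epsilon$-equilibrium of a zero-sum game with $\tilde O(\epsilon^{-2/3})$ matrix-vector products. Their algorithm controls both players and is not charged for the points it queries. Running it and then committing to its output gives a regret guarantee of order $Q+T/Q^{3/2}$, which is never below $T^{2/5}$. We use two ideas from that work: learning a rescaled payoff matrix in Frobenius norm, and regularizing toward past iterates at many time scales.

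Optimistic steps come from Chiang et al. [7] and Rakhlin and Sridharan [18]. Centering an importance-weighted estimate at a prediction comes from [12, 18], and [18] also fits the prediction with a secondary learner. Slowing a player down when its regret is negative is the idea of [10, 19]. Our high-probability argument uses a bias in the manner of [2], together with an inequality from [6].

Section 2 gives a full information method whose plays have small variation. Section 3 builds the payoff predictor, and Section 4 combines the two. Section 5 removes the need to know $V$ and proves (1). Section 6 treats self-play, and Section 7 gives lower bounds. Most proofs are in the Appendix.

**Notation:** Throughout, $m,T\ge2$, $1\le Q\le T$, and $\delta\in(0,1/2]$ is a failure probability. We set
$$L=\lceil4\ln(emT/\delta)\rceil\ge13,\qquad \ell=\lceil\log_2T\rceil+1\le L/2,\qquad \alpha_k=\frac1{k(k+1)}.$$
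Note that $\sum_{k\ge1}\alpha_k=1$. The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices, and $\|g\|_x^2=\sum_ax[a]g[a]^2$. Powers of vectors and the product $\odot$ are coordinatewise. The map $\mathrm{clip}_\rho$ projects onto $[-\rho,\rho]$. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides powers of $L$. For probability vectors $y,y'$ we use the standard facts
$$\|Ay-Ay'\|_\infty\le\tfrac12\|y-y'\|_1\le\|\sqrt y-\sqrt{y'}\|\le\sqrt2. \tag{2}$$

## 2 A Slowly Moving Full Information Method

In this section the learner receives a hint $M_t\in\mathbb R^m$ before round $t$ and a payoff vector $g_t\in\mathbb R^m$ after it. Analyses of optimistic methods usually control the sum of squared consecutive steps. That is too weak for us, because a path with small steps can go around a circle many times and so have large variation. We therefore start each update from an average of the whole past.

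The state is a positive vector $s$, whose coordinates shrink as regret to the corresponding actions grows. Let $X(s)\in\Delta_m$ be given by $X(s)[a]\propto s[a]^{-L-1}$.

> **Optimistic Play with Harmonic Memory**
>
> Input: $\eta>0$. Set $s_t=\mathbf 1$ for all $t\le0$, and let $x_0$ be uniform.
>
> In round $t$, receive $M_t$ and compute
> $$\bar s_t=\sum_{k\ge1}\alpha_ks_{t-k},\qquad \tilde s_t=\bar s_t-\eta\big(M_t-\langle x_{t-1},M_t\rangle\mathbf 1\big).$$
> Play $x_t=X(\tilde s_t)$, receive $g_t$, and set
> $$s_t=\bar s_t-\eta\big(g_t-\langle x_t,g_t\rangle\mathbf 1\big).$$

**Lemma 1.** *Let $\Gamma\ge3$ and $\eta=1/(32L\Gamma)$. Assume that $M_1=0$ and that $\|M_t\|_\infty\le3$ for all $t$. Suppose the method has played $\tau\le T$ rounds, and*
$$\max_{t\le\tau}\|g_t-M_t\|_\infty\le\Gamma,\qquad \sum_{t=1}^\tau\|g_t-M_t\|_{x_t}^2+36\sum_{t=2}^\tau\|z_t-z_{t-1}\|^2\le\Gamma^2. \tag{3}$$
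*Then $\tilde s_{\tau+1}$ is positive, so the next play is defined, and*
$$\max_a\sum_{t=1}^\tau\big(g_t[a]-\langle x_t,g_t\rangle\big)\le\frac L\eta,\qquad \mathcal V(z_{1:\tau})\le3L^4.$$

The variation bound will be used twice. It keeps the learner's own regression problem from drifting, and in self-play it makes the learner predictable to others.

## 3 Learning to Predict the Payoffs

We next predict $u_t$ from the most recently observed round $r$ and the displacement $w_t-w_r$. The matrix that relates them changes over time. To follow it, we keep one matrix $\Theta_I\in\mathbb R^{m\times N}$ for each dyadic interval $I\subseteq\{1,\ldots,2^{\ell-1}\}$. Each round belongs to exactly $\ell$ of these intervals. We update the matrices by Broyden's rank-one rule [4], shared among the intervals.

> **Dyadic Payoff Predictor**
>
> Input: $\rho\in(0,\sqrt2]$. Set all $\Theta_I=0$ and $M_1=0$. Round 1 is observed, and $r=1$.
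>
> In round $t\ge2$, let $B=\sum_{I\ni r}\Theta_I$ and
> $$P(x,y)[a]=u_r[a]+\mathrm{clip}_\rho\left(\frac{(B(\sqrt y-w_r))[a]}{\sqrt{x[a]}}\right).$$
> Before play, output $M_t=P(x_{t-1},y_{t-1})$. After seeing $y_t$, output $M'_t=P(x_t,y_t)$.
>
> If round $t$ is observed:
> 1. Let $v=w_t-w_r$ and $h=z_t\odot(u_t-u_r)-Bv$.
> 2. If $v\ne0$, add $hv^\top/(\ell\|v\|^2)$ to each $\Theta_I$ with $I\ni r$.
> 3. Set $r=t$. Project the collection $\Theta$ onto $\{\Theta:\|\sum_{I\ni r}\Theta_I\|\le2\}$.

The projection is Euclidean and has a closed form. If $B'=\sum_{I\ni r}\Theta_I$ has norm above 2, it subtracts $(1-2/\|B'\|)B'/\ell$ from each summand.

Call a round $t\ge2$ *near* if $\|w_t-w_r\|\le\rho$, where $r$ is the last observed round before $t$. All other rounds, including the first, are *far*.

**Lemma 2.** *Consider any plays with positive $x_t$, and any set of observed rounds that contains round 1. Then $\|M_t\|_\infty\le3$ in every round, and $\|u_t-M'_t\|_\infty\le2\rho$ in near rounds. If $\mathcal V(z_{1:\tau})$ and $\mathcal V(w_{1:\tau})$ are at most $V$, where $V\ge1$, then*
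$$\sum_{\substack{t\le\tau\\ \text{near and observed}}}\|u_t-M'_t\|_{x_t}^2\le9L^2V\rho^2,\qquad \sum_{t=2}^\tau\|M'_t-M_t\|_{x_t}^2\le24V.$$

The first bound does not grow with the number of observations.

## 4 The Label Efficient Method

We observe every far round and a random sample of the near ones. Let $p=Q/(4T)$. Let $Z^\circ_t$ be independent Bernoulli($p$) coins, each tossed after $y_t$ is shown. To respect the budget on every run, we use the truncated coins
$$Z_t=Z_t^\circ\,\mathbf 1\{Z_1^\circ+\cdots+Z_t^\circ\le Q/2\}.$$
The two sequences agree outside the *overflow* event $\{\sum_{t\le T}Z_t^\circ>Q/2\}$. By the Chernoff bound, overflow has probability at most $e^{-Q/12}$.

For now, the method is given a guess $V$ of Nature's variation. It stops when the guess proves too small.

> **Label Efficient Optimistic Play**
>
> Input: $V\ge4L^4$. Set
> $$\rho^2=\min\Big\{2,\frac{4LV}Q\Big\},\quad S=\frac{\min\{V,Q\}\,T}{Q^{3/2}},\quad \Gamma=10\sqrt V+51L^{3/2}S,\quad \eta=\frac1{32L\Gamma}.$$
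> In round $t$:
> 1. Pass the predictor's hint $M_t$ to the method of Section 2. Play $x_t$ and see $y_t$.
> 2. If $\mathcal V(w_{1:t})>V$, stop. Otherwise the round is *completed* as follows.
> 3. If the round is far, observe $u_t$. Set $\varepsilon_t=0$ and $\hat u_t=u_t$.
> 4. If the round is near, observe $u_t$ when $Z_t=1$. Set $\varepsilon_t=\frac{Z_t}p(u_t-M'_t)$ and $\hat u_t=M'_t+\varepsilon_t$.
> 5. Pass $g_t=\hat u_t+\eta\varepsilon_t^2$ to the method of Section 2. If the round was observed, update the predictor.

Lemma 2 says little about actions to which the learner gives small weight. The bonus $\eta\varepsilon_t^2$ keeps their payoffs from being underestimated.

**Lemma 3.** *Let $\tau$ be the number of completed rounds. On every run, all plays are defined, $\mathcal V(z_{1:\tau})\le3L^4$, and at most $1+Q/(4L)$ completed rounds are far. Outside the overflow event and a further event of probability at most $(m+1)e^{-L}$, the regret over the completed rounds is at most $128L^2\Gamma$.*

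## 5 Unknown Variation

The learner sees Nature's moves, so it can monitor their variation and double its guess as needed.

**Theorem 4.** *There is a learner, depending only on $m,T,Q,\delta$, with the following guarantees for every matrix $A$ and every strategy of Nature. On every run it makes at most $Q$ observations and satisfies $\mathcal V(z_{1:T})\le4L^5$. With probability at least $1-\delta$,*
$$\mathbf{Reg}_T\le CL^5\Big(\sqrt{V_T}+\frac{\min\{V_T,Q\}\,T}{Q^{3/2}}\Big),\qquad\text{where } V_T=L^4+\mathcal V(w_{1:T}).$$

*Proof.* If $Q<4L$, the bound exceeds $T$, and the learner may play the uniform distribution throughout. So assume $Q\ge4L$.

In phase $j=0,1,\ldots$, run a fresh copy of Label Efficient Optimistic Play with $V=2^j\cdot4L^4$. When it stops, begin the next phase in the following round. All phases share one sequence of truncated coins. The proof of Lemma 3 applies to each phase, conditionally on the history at its start.

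A phase can stop only if its guess is below $\mathcal V(w_{1:T})\le2T$. Hence there are at most $L$ phases, and every guess is at most $4V_T$. The number of observations is at most
$$Q/2+L\big(1+Q/(4L)\big)\le Q.$$

The completed rounds of a phase have variation at most $3L^4$. By (2), the round in which the phase stops adds at most 2, and crossing to a later phase adds at most 2. Thus $\mathcal V(z_{1:T})\le L(3L^4+4)\le4L^5$.

The regret bound of Lemma 3 holds in all phases, except with probability
$$e^{-Q/12}+L(m+1)e^{-L}\le\delta.$$
Each round in which a phase stops costs at most 1. Summing over the phases gives the claim. ∎

The rows of every $\Theta_I$ lie in the span of the observed $w_t$, so the matrices can be stored through their coefficients. The variation is computed by dynamic programming. Given the inner products $\langle w_s,w_t\rangle$, the method therefore uses a number of arithmetic operations polynomial in $m$ and $T$, regardless of $N$.

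## 6 Self-Play in General-Sum Games

Consider a game with $n$ players, $m$ actions each, and payoffs in $[0,1]$. After each round, the players see one another's mixed strategies. An observation gives a player the expected payoffs of its own actions. Each player has its own budget $Q$ and its own coins, and never sees another player's payoffs.

**Corollary 5.** *Let every player use the learner of Theorem 4 with failure probability $\delta/n$, and define $L$ accordingly. With probability at least $1-\delta$, every player has regret at most*
$$CL^{10}\Big(\sqrt n+\frac{\min\{n,Q\}\,T}{Q^{3/2}}\Big).$$
*In particular, for $n\le T$, regret $\tilde O(\sqrt n)$ is attained with $Q=\lceil n^{1/3}T^{2/3}\rceil$. The number of arithmetic operations is polynomial in $n$, $m$ and $T$.*

*Proof.* Player $i$ faces $y_t=\bigotimes_{j\ne i}x_t^j$. The inner products $\langle w_s,w_t\rangle=\prod_{j\ne i}\langle z_s^j,z_t^j\rangle$ take $O(nm)$ operations. Each factor lies in $[0,1]$, so
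$$\|w_s-w_t\|^2=2\Big(1-\prod_{j\ne i}\langle z_s^j,z_t^j\rangle\Big)\le\sum_{j\ne i}\|z_s^j-z_t^j\|^2.$$
The variation bound in Theorem 4 holds on every run. Hence $\mathcal V(w_{1:T})\le4(n-1)L^5$. Now apply the regret bound to each player and take a union bound. ∎

If some players deviate, the others keep the guarantee of Theorem 4, which is never worse than $\tilde O(T/\sqrt Q)$.

## 7 Lower Bounds

### 7.1 Arbitrary Opponents

**Theorem 6.** *Let $m=2$ and $2\le V\le2T$, and put $R=\sqrt V+\min\{V,Q\}T/Q^{3/2}$. Consider any randomized learner that makes at most $Q$ observations.*

*(a) There are a matrix $A$ and a strategy of Nature, with $\mathcal V(w_{1:T})\le V$ on every run, such that $\mathbb E\,\mathbf{Reg}_T\ge cR$.*

*(b) Suppose the learner always satisfies $\mathcal V(z_{1:T})\le U$, where $U\ge1$. Then there are a matrix $A$ and a sequence $y_{1:T}$ fixed in advance, with $\mathcal V(w_{1:T})\le V$, such that $\mathbb E\,\mathbf{Reg}_T\ge cR/\sqrt U$.*

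Part (a) and Theorem 4 determine the minimax regret up to logarithmic factors. In part (a), Nature reacts to the times of observations. Part (b) shows that, among learners of polylogarithmic variation, the rate is optimal even against oblivious sequences.

**Remark 1.** Seeing $y_t$ is essential for Theorem 4. If it is hidden in unobserved rounds, Nature can force regret $c\sqrt{\min\{V,Q\}}\,T/Q$. We verify this at the end of the proof of Theorem 6.

### 7.2 Cooperating Players

Cooperating players cannot improve the exponent $3/2$ either, since low regret in a zero-sum game yields an approximate equilibrium. The corresponding query lower bound is due to Kornowski and Shamir [15] for deterministic algorithms and to Wu and Fang [21] for randomized ones. For completeness, we give a short proof of the form we need. It uses Gaussian conditioning, as in [3].

**Theorem 7.** *Suppose two players each make at most $Q$ observations. They may randomize and share all their information. There is a constant-sum game with $O(Q)$ actions per player in which, with probability at least $3/4$, one of them has regret at least*
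$$\frac{c\,T}{Q^{3/2}\sqrt{\ln(2Q)}}.$$

Thus, for any fixed number of players and polynomially many actions, $T^{2/3}$ observations are necessary and sufficient for polylogarithmic regret, up to logarithmic factors. We have not shown that the dependence on $n$ in Corollary 5 is optimal.

## A Appendix

We begin with a dyadic estimate of Rademacher–Menshov type.

**Lemma 8.** *For $\tau\le T$ and any vectors $z_1,\ldots,z_\tau$,*
$$\mathcal V(z_{1:\tau})\le9L\,\mathcal E,\qquad\text{where }\ \mathcal E=\sum_{1\le s<t\le\tau}\alpha_{t-s}\|z_t-z_s\|^2.$$

*Proof.* Split $\{1,\ldots,\tau\}$ recursively into two intervals whose sizes differ by at most one. The resulting tree has depth at most $L/2$. Let $\bar z_I$ be the average over $I$. For an interval $I$ with parent $K$, put $\theta_I=\bar z_I-\bar z_K$.

If $I,I'$ are the children of $K$, then $|K|^2\le\frac92|I||I'|$, and $\alpha_{|t-s|}\ge|K|^{-2}$ for $s\in I$, $t\in I'$. Hence
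$$\|\theta_I\|^2+\|\theta_{I'}\|^2\le\|\bar z_I-\bar z_{I'}\|^2\le\frac1{|I||I'|}\sum_{s\in I,\,t\in I'}\|z_t-z_s\|^2\le\frac92\sum_{s\in I,\,t\in I'}\alpha_{|t-s|}\|z_t-z_s\|^2.$$
Each pair of times is split once, so $\sum_I\|\theta_I\|^2\le\frac92\mathcal E$.

A difference $z_t-z_s$ is a signed sum of the $\theta_I$ for which $I$ contains exactly one of $s,t$. There are at most $L$ such intervals. Along an increasing sequence of times, each $I$ is entered at most once and left at most once. Cauchy–Schwarz gives $\mathcal V\le2L\sum_I\|\theta_I\|^2$. ∎

**Proof of Lemma 1.** For positive $s$, define
$$\Phi(s)=\ln\sum_as[a]^{-L},\qquad D(s',s)=\Phi(s')-\Phi(s)-\langle\nabla\Phi(s),s'-s\rangle.$$
Let $\pi\propto s^{-L}$ and $\pi'\propto(s')^{-L}$ be probability vectors, and let $q[a]=s'[a]/s[a]$. Since $\nabla\Phi(s)[a]=-L\pi[a]/s[a]$,
$$D(s',s)=\ln\mathbb E_\pi q^{-L}+L\,\mathbb E_\pi(q-1)=\mathrm{KL}(\pi\|\pi')+L\,\mathbb E_\pi(q-1-\ln q). \tag{4}$$

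We first bound $D$ from below. By (4), $D(s',s)\ge\|\sqrt\pi-\sqrt{\pi'}\|^2$. The vector $\sqrt{X(s)}$ is the normalization of $(\sqrt\pi)^{1+1/L}$, whose squared norm is at least $m^{-1/L}\ge e^{-1/4}$. The power map is $(1+1/L)$-Lipschitz on $[0,1]$. Normalization is $(1/\beta)$-Lipschitz on vectors of norm at least $\beta$. Since $e^{1/4}(1+1/L)^2\le2$,
$$\big\|\sqrt{X(s')}-\sqrt{X(s)}\big\|^2\le2D(s',s). \tag{5}$$

For an upper bound, suppose that $s\ge\frac12$ coordinatewise and $\|s'-s\|_\infty\le\frac1{8L}$. Then $|q-1|\le\frac1{4L}$, and Taylor's theorem gives
$$q^{-L}-1+L(q-1)\le\tfrac{L(L+1)}2\big(1-\tfrac1{4L}\big)^{-L-2}(q-1)^2\le L^2(q-1)^2.$$
Also $X(s)[a]=(\pi[a]/s[a])/\mathbb E_\pi s^{-1}\ge\pi[a]/(2s[a])$, so $\pi[a]/s[a]^2\le4X(s)[a]$. Using $\ln\beta\le\beta-1$ in (4), we obtain
$$D(s',s)\le4L^2\|s'-s\|_{X(s)}^2. \tag{6}$$

Now consider the algorithm. The gradient $\nabla\Phi(\tilde s_t)$ is a multiple of $x_t$, and $x_t$ is orthogonal to $s_t-\bar s_t$. Write $\gamma_t=D(s_t,\tilde s_t)$. Whenever the states involved are positive, expanding every term around $\tilde s_t$ gives
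$$\Phi(s_t)-\sum_{k\ge1}\alpha_k\Phi(s_{t-k})=\gamma_t-\sum_{k\ge1}\alpha_kD(s_{t-k},\tilde s_t). \tag{7}$$

We show by induction that $s_t\ge\frac34$ for $t\le\tau$. Suppose this holds before time $t$. Then $\tilde s_t\ge\frac34-6\eta\ge\frac12$. Moreover,
$$\tilde s_t-s_t=\eta\Big(g_t-M_t-\langle x_t,g_t-M_t\rangle\mathbf 1-\langle x_t-x_{t-1},M_t\rangle\mathbf 1\Big).$$
Its sup norm is at most $\eta(2\Gamma+6)\le\frac1{8L}$, so $s_t$ is positive. By (2), the last inner product is at most $6\|z_t-z_{t-1}\|$ in absolute value, and $z_1=z_0$. The first part of the expression has mean zero under $x_t$, so (6) gives
$$\gamma_t\le4L^2\eta^2\big(\|g_t-M_t\|_{x_t}^2+36\|z_t-z_{t-1}\|^2\big).$$
By (3), $\gamma_1+\cdots+\gamma_t\le1$. By (7), $\Phi(s_t)\le\max_{t'<t}\Phi(s_{t'})+\gamma_t$, and iterating gives $\Phi(s_t)\le\ln m+1$. Therefore $s_t\ge(em)^{-1/L}\ge\frac34$. This completes the induction and also shows that $\tilde s_{\tau+1}\ge\frac12$.

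Any sequence with $f_t=f_0$ for $t\le0$ satisfies
$$\sum_{t=1}^\tau\Big(f_t-\sum_{k\ge1}\alpha_kf_{t-k}\Big)=\sum_{t=1}^\tau\frac{f_t-f_0}{\tau-t+1}, \tag{8}$$
because $1-\sum_{k\le j}\alpha_k=1/(j+1)$. Taking $f_t=s_t[a]$ proves the regret bound:
$$\eta\sum_{t=1}^\tau\big(g_t[a]-\langle x_t,g_t\rangle\big)=\sum_{t=1}^\tau\frac{1-s_t[a]}{\tau-t+1}\le1+\ln T\le L.$$

Finally, $\|s_t-\bar s_t\|_\infty\le2\eta(\Gamma+3)\le\frac1{8L}$. Hence $s_t\le1+t/(8L)\le T$, and so $\Phi(s_t)\ge\ln m-L\ln T$. Sum (7) and use (8) with $f_t=\Phi(s_t)$:
$$\sum_{t=1}^\tau\sum_{k\ge1}\alpha_kD(s_{t-k},\tilde s_t)\le1+(1+\ln T)L\ln T\le1+L^3/16.$$
For $1\le t'<t$, applying (5) twice gives $\|z_t-z_{t'}\|^2\le4D(s_{t'},\tilde s_t)+4\gamma_{t'}$. Thus $\mathcal E\le L^3/4+8\le L^3/3$, and Lemma 8 gives $\mathcal V(z_{1:\tau})\le3L^4$. ∎

**Proof of Lemma 2.** Both predictions lie within $\rho$ of $u_r$ in every coordinate. By (2), so does $u_t$ in a near round. This proves the two sup norm bounds. It also shows that clipping cannot increase the error in a near round. Thus, in a near observed round,
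$$\|u_t-M'_t\|_{x_t}\le\|h\|. \tag{9}$$

Define $J_t=2\,\mathrm{diag}(z_t)A\,\mathrm{diag}(w_t)$. For any vectors $f,f'$, we have $\|\mathrm{diag}(f)A\,\mathrm{diag}(f')\|\le\|f\|\|f'\|$. Hence
$$\|J_t\|\le2,\qquad \|J_t-J_s\|\le2\|z_t-z_s\|+2\|w_t-w_s\|,\qquad \mathcal V(J_{1:\tau})\le16V.$$

We represent all the $J_t$ by one comparator $\Theta^*$. Assign $J_1$ to the root interval. For an interval $I$ with parent $K$, set $\Theta_I^*=J_{\min I}-J_{\min K}$ if $\min I\le\tau$, and $\Theta_I^*=0$ otherwise. Then $\sum_{I\ni t}\Theta_I^*=J_t$ for every $t\le\tau$. On each level below the root, the nonzero terms are increments of $J$ over disjoint time intervals. Therefore
$$\|\Theta^*\|^2:=\sum_I\|\Theta_I^*\|^2\le4+16(\ell-1)V\le16\ell V.$$
The comparator lies in every set onto which the predictor projects up to time $\tau$. So the projections do not increase $\|\Theta-\Theta^*\|$.

Consider an observed round $t\ge2$. If $v=0$, then $h=0$. Otherwise, let $\xi=z_t\odot(u_t-u_r)-J_rv$. Since $y_t-y_r=(2w_r+v)\odot v$,
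$$\xi=\big[\mathrm{diag}(z_t)A\,\mathrm{diag}(v)+2\,\mathrm{diag}(z_t-z_r)A\,\mathrm{diag}(w_r)\big]v.$$
Thus $\|\xi\|^2/\|v\|^2\le2\|w_t-w_r\|^2+8\|z_t-z_r\|^2$. Over the observed rounds, these ratios sum to at most $10V$.

We have $(B-J_r)v=\xi-h$. The rank-one update therefore changes $\|\Theta-\Theta^*\|^2$ by
$$\frac{2\langle h,\xi-h\rangle+\|h\|^2}{\ell\|v\|^2}\le\frac{2\|\xi\|^2-\frac12\|h\|^2}{\ell\|v\|^2}.$$
Summing over the observed rounds with $v\ne0$ gives
$$\sum\frac{\|h\|^2}{\|v\|^2}\le2\ell\|\Theta^*\|^2+40V\le32\ell^2V+40V\le9L^2V.$$
Near rounds have $\|v\|\le\rho$, so (9) yields the first summed bound.

For the second, fix $t\ge2$ and a coordinate $a$. Write $\zeta=z_t[a]$ and $\zeta'=z_{t-1}[a]$. Let $\beta$ and $\beta'$ be the $a$-th coordinates of $B(w_t-w_r)$ and $B(w_{t-1}-w_r)$. We have $\zeta\,\mathrm{clip}_\rho(\beta/\zeta)=\mathrm{clip}_{\rho\zeta}(\beta)$, and clipping is 1-Lipschitz in both its argument and its radius. It follows that
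$$\zeta\,\big|\mathrm{clip}_\rho(\beta/\zeta)-\mathrm{clip}_\rho(\beta'/\zeta')\big|\le|\beta-\beta'|+2\rho|\zeta-\zeta'|.$$
Since $\|B\|\le2$ and $\rho^2\le2$,
$$\|M'_t-M_t\|_{x_t}^2\le8\|w_t-w_{t-1}\|^2+16\|z_t-z_{t-1}\|^2.$$
Summing over $t$ finishes the proof. ∎

**Proof of Lemma 3.** If $\rho^2=2$, only the first round is far. Otherwise $\rho^2=4LV/Q$, and each later completed far round contributes more than $\rho^2$ to the variation of $w$ along the observed rounds. There are at most $V/\rho^2=Q/(4L)$ such rounds.

The choice of parameters gives $\rho^2/p^2\le64LS^2/\min\{V,Q\}$. In particular,
$$\|\varepsilon_t\|_\infty\le2\rho/p\le16\sqrt L\,S,\qquad \eta\|\varepsilon_t\|_\infty\le\tfrac12. \tag{10}$$

We verify (3) by induction over the completed rounds. Suppose round $t$ is completed and $\mathcal V(z_{1:t-1})\le3L^4$. Then $\mathcal V(z_{1:t})\le3L^4+2\le V$, and also $\mathcal V(w_{1:t})\le V$. So Lemma 2 applies through round $t$. At most $Q/2$ near rounds are observed, and each has squared error at most $4\rho^2$. Thus
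$$\sum_{s\le t}\|\varepsilon_s\|_{x_s}^2\le\frac{\rho^2}{p^2}\min\{9L^2V,2Q\}\le576L^3S^2. \tag{11}$$

Write $g_s-M_s=d_s+\varepsilon_s+\eta\varepsilon_s^2$, where $d_s=M'_s-M_s$ in near rounds and $d_s=u_s-M_s$ in far rounds. In a far round $s\ge2$ with previous observation $r$,
$$\|d_s\|_\infty\le\|w_s-w_r\|+\rho\le2\|w_s-w_r\|.$$
Together with Lemma 2, this gives $\|d_s\|_\infty\le3$ in all rounds and
$$\sum_{s\le t}\|d_s\|_{x_s}^2\le1+4V+24V\le29V.$$
By (10), $|\varepsilon_s+\eta\varepsilon_s^2|\le\frac32|\varepsilon_s|$ coordinatewise. Therefore $\|g_s-M_s\|_\infty\le3+24\sqrt L\,S\le\Gamma$, and
$$\sum_{s\le t}\|g_s-M_s\|_{x_s}^2+36\sum_{s=2}^t\|z_s-z_{s-1}\|^2\le58V+2592L^3S^2+36V\le\Gamma^2.$$
Lemma 1 now gives $\mathcal V(z_{1:t})\le3L^4$ and shows that the next play is defined. This closes the induction.

It remains to compare $g_t$ with $u_t$. Let $\mathbb E_t$ condition on everything before the coin of round $t$. Define $\varepsilon_t^\circ$ as $\varepsilon_t$ with $Z_t^\circ$ in place of $Z_t$, and set it to zero once the method stops. It also satisfies (10). Outside the overflow event, every completed round has $\varepsilon_t^\circ=\varepsilon_t$ and
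$$u_t-\hat u_t=\mathbb E_t\varepsilon_t^\circ-\varepsilon_t^\circ.$$

If $|\xi_t|\le\frac12$, the inequality $e^{\xi-\xi^2}\le1+\xi$ gives $\mathbb E_t\exp(\xi_t-\xi_t^2-\mathbb E_t\xi_t)\le1$. By Markov's inequality for the product of these factors,
$$\sum_t\big(\xi_t-\xi_t^2-\mathbb E_t\xi_t\big)\le L$$
except with probability $e^{-L}$. Apply this to $\xi_t=-\eta\varepsilon_t^\circ[a]$ for each $a$, and to $\xi_t=\eta\langle x_t,\varepsilon_t^\circ\rangle$. Outside overflow and these $m+1$ failure events,
$$\eta\sum_{t\le\tau}\big(u_t[a]-g_t[a]\big)\le L\quad\text{for all }a,$$
$$\eta\sum_{t\le\tau}\langle x_t,g_t-u_t\rangle\le L+2\eta^2\sum_{t\le\tau}\|\varepsilon_t\|_{x_t}^2\le L+1.$$
The last step uses (11). Adding the regret bound of Lemma 1, the regret over the completed rounds is at most $(3L+1)/\eta\le128L^2\Gamma$. ∎

**Proof of Theorem 6.** We use random matrices. Averaging then gives a fixed matrix with the claimed regret. Column $0$ is $(\frac12,\frac12)$. Column $j\ge1$ is $(\frac{1+\sigma_j}2,\frac{1-\sigma_j}2)$ for a random sign $\sigma_j$. Write $\mathbf e_j$ for the point mass on column $j$. It suffices to force each of the two terms of $R$ separately.

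For the first term, take independent fair signs and $k=\lfloor V/2\rfloor$. Let $y_t=\mathbf e_t$ for $t\le k$, and $y_t=\mathbf e_0$ afterward. The variation is at most $2k\le V$. The learner's expected payoff is $T/2$, so its expected regret is $\frac12\mathbb E|\sum_{j\le k}\sigma_j|\ge c\sqrt V$.

For the second term, draw a fair sign $\theta$. Given $\theta$, let the $\sigma_j$ be independent with mean $\theta\Delta$, where $\Delta=1/(4\sqrt Q)$. Nature plays
$$y_t=(1-\lambda)\mathbf e_0+\lambda\mathbf e_{j(t)}$$
for a nondecreasing index $j(t)\ge1$. If the index changes at most $K$ times, the variation is at most $2\lambda K$. We take $\lambda=\min\{V,Q\}/(2K)$. With $\xi_t=x_t[1]-x_t[2]$,
$$\mathbf{Reg}_T\ge\frac\lambda2\sum_{t=1}^T(\theta-\xi_t)\sigma_{j(t)}. \tag{12}$$

In both constructions below, the learner sees at most $Q$ signs and gains no other information about $\theta$. The two possible laws of a sign have divergence at most $3\Delta^2$. By Pinsker's inequality, any $\xi\in[-1,1]$ computed by the learner has $\mathbb E[\theta\xi]\le\sqrt{3Q\Delta^2/2}\le\frac12$. If $\xi$ is computed without seeing $\sigma_{j(t)}$, then
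$$\mathbb E\big[(\theta-\xi)\sigma_{j(t)}\big]=\Delta\big(1-\mathbb E[\theta\xi]\big)\ge\Delta/2. \tag{13}$$

For (a), let $j(t)$ be one plus the number of observations before round $t$, and take $K=Q$. The current sign has never been seen. So (12) and (13) give
$$\mathbb E\,\mathbf{Reg}_T\ge\frac{\lambda\Delta T}4=\frac{\min\{V,Q\}\,T}{32\,Q^{3/2}}.$$

For (b), take $K=\lceil32Q\sqrt U\rceil$ and increase $j(t)$ every $\lceil T/K\rceil$ rounds. Define $\xi'_t=\xi_{\min\{t,o\}}$, where $o$ is the first observed round in the block of $t$, or infinity if there is none. Then (13) applies to $\xi'_t$.

The two sequences differ in at most $Q$ blocks, and in at most $T/K$ rounds of each. Also $|\xi_t-\xi_o|\le2\|z_t-z_o\|$ by (2). Take the largest displacement in each such block. The squares of these displacements sum to at most $U$, so Cauchy–Schwarz gives
$$\sum_t|\xi_t-\xi'_t|\le\frac{2T\sqrt{QU}}K\le\frac{\Delta T}4.$$
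Hence $\mathbb E\,\mathbf{Reg}_T\ge\lambda\Delta T/8$, which proves (b).

For Remark 1, take $A$ to be the $2\times2$ identity and let $y_t=(\frac{1+\lambda\sigma_{j(t)}}2,\frac{1-\lambda\sigma_{j(t)}}2)$, with $j(t)$ as in (a). The payoffs are unchanged. Since $y_t$ is hidden, so is the learner's information. The variation is now at most $2\lambda^2Q$, so we may take $\lambda^2=\min\{V,Q\}/(2Q)$. ∎

**Proof of Theorem 7.** Let $q=2Q+1$ and $d=100q$. Let $G\in\mathbb R^{(d-1)\times d}$ have independent standard Gaussian entries. Consider a procedure that makes at most $q$ adaptive products with $G$ or $G^\top$, the last of which is $Gf$. We claim that
$$\mathbb P\big(\|Gf\|<|f[1]|/10\big)\le0.16. \tag{14}$$

We may take the procedure to be deterministic. By Gram–Schmidt, we may also take its right queries to be orthonormal, with $f$ in their span, and its left queries to be orthonormal. Let $F$ and $Y$ be the spans of the right and left queries so far, and put $E=Y+GF$. Given the past, the block of $G$ between $F^\perp$ and $Y^\perp$ is standard Gaussian, and the other blocks are known.

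We simulate the answers using a square Gaussian matrix $G'\in\mathbb R^{d\times d}$. The simulation maintains a linear isometry $\iota:E\to\mathbb R^d$, where $E$ is now formed from the simulated answers.

- On a left query $y$, extend $\iota$ to the span of $E$ and $y$ by any fixed rule. Answer $(G')^\top\iota y$.
- On a right query $v$, write $G'v=\iota b+b'$ with $b\in E$ and $b'\perp\iota E$. Draw a uniform unit vector $\omega\in E^\perp$. Answer $b+\|b'\|\omega$, and set $\iota\omega=b'/\|b'\|$.

The conditional law of each answer is the same as for $G$, with one exception. For a right query, the squared norm of the component in $E^\perp$ has law $\chi^2_{\nu+1}$ instead of $\chi^2_\nu$, where $\nu=d-1-\dim E\ge98q$. The symmetrized divergence between these laws is
$$\tfrac12\big(\mathbb E\ln\chi^2_{\nu+1}-\mathbb E\ln\chi^2_\nu\big)\le\frac1{2(\nu-2)}\le\frac1\nu.$$
By the chain rule and Pinsker's inequality, the two transcripts are within total variation distance $0.08$.

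In the simulation, the answer to $f$ has norm $\|G'f\|$. This is at least $|f[1]|$ times the distance from the first column of $G'$ to the span of the other columns. That distance is distributed as the absolute value of a standard Gaussian, so it is below $1/10$ with probability at most $0.08$. This proves (14).

Now define the game. Player 1 chooses among the vectors $f=\mathbf e_1/(20d)\pm\mathbf e_j$, for $2\le j\le d$. Player 2 chooses among the vectors $b=\pm\mathbf e_l$ in $\mathbb R^{d-1}$. With $\Lambda=4\sqrt{\ln d}$, player 2 receives $\frac12+b^\top Gf/(4\Lambda)$, and player 1 receives one minus this amount.

Except with probability $0.01$, all entries of $G$ are at most $\Lambda$ in absolute value, so the payoffs lie in $[0,1]$. Extend the players' rules arbitrarily to other inputs, within their budgets. Each observation can be computed from one product with $G$ or $G^\top$.

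The kernel of $G$ is a uniformly random line, spanned by a unit vector $\omega$. A coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. So, except with probability $0.04$, we have $|\omega[1]|\ge1/(20\sqrt d)$. In that case $f^*=\omega/(20d\,\omega[1])$ has $\ell_1$ norm at most 1. It is then the mean vector of a mixed strategy of player 1, and $Gf^*=0$.

Let $\bar f$ and $\bar b$ be the time averages of the players' mean vectors. The sum of their regrets is at least
$$\frac T{4\Lambda}\Big(\max_bb^\top G\bar f-\bar b^\top Gf^*\Big)=\frac T{4\Lambda}\|G\bar f\|_\infty.$$
Apply (14) with last product $G\bar f$, noting that $\bar f[1]=1/(20d)$. With probability at least $3/4$, the game is valid and the sum of regrets is at least $T/(800\Lambda d^{3/2})$. Averaging over $G$ gives a fixed game with the stated property. ∎
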